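# Capacity of the recurrent covariance perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network can classify time series by their means or by their covariances. Although $m$ input channels have of order $m^2$ covariances, the feed-forward covariance perceptron of Dahmen, Gilson and Helias stores only of order $m$ patterns, and its training is non-convex. They left the recurrent case open. Here we prove that recurrence removes both limitations when covariances are taken at equal times or between finite time bins. For any non-trivial neuronal response kernel, $m$ recurrently coupled neurons can implement every linear functional of the input covariance matrix as one output covariance. Training a single readout is then a convex problem, and its pattern capacity is exactly $m^2-m+2$. The same network stores only $2m$ patterns of means. We obtain the asymptotic capacity at positive margin in closed form and show that the network stores of order $m^2$ labels also with many outputs. For autoregressive networks with relaxation time $\tau$ and rescaled margin $\bar\kappa$, the capacity is $m\min\{m,\tau\ln(1+1/(\tau\bar\kappa^2))\}$ up to absolute constants. Symmetric connectivity obeys the corresponding upper bound with $\tau$ replaced by its logarithm.

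## 1. Introduction

A perceptron with $m$ inputs can store $2m$ randomly labeled patterns [1, 2]. For a network driven by time series, this result describes classification by mean activity. The covariance perceptron [3, 4] uses the fluctuations around the mean instead: a pattern is an input covariance matrix, and its label is the sign of an output covariance. The attraction of this code is its dimension, which is $m(m-1)/2$ rather than $m$.

Dahmen, Gilson and Helias [4] asked how much a network gains from this larger space. For a feed-forward network with $n$ outputs, their replica-symmetric calculation predicts the capacity

$$
\frac{4m}{(n-1)\,\mathbb E(\bar\kappa+\xi)_+^2},\qquad \xi\sim\mathcal N(0,1), \tag{1}
$$

at rescaled margin $\bar\kappa$. The gain over the classical perceptron is at most a factor of four. Training, moreover, leads to a non-convex quadratically constrained program, on which their solvers fell short of (1). They wrote down the propagator of a recurrent network and left its capacity as an open problem.

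Gradient rules for recurrent covariance perceptrons are given in [3], and classification by higher cumulants is studied in [5]. We know of no capacity result for the recurrent model. Static models are much better understood. Stojnic derived Gardner's formula from a Gaussian comparison inequality [6]. Wide two-layer networks with quadratic activation reduce to convex matrix problems [7], and sharp asymptotics with quadratically many samples are known for their regression risk [8] and for ellipsoid fitting [9, 10]. These models have many quadratic units, or a free weight matrix, by construction. A covariance perceptron with a single readout forms just one product of two signals.

In this study we show that recurrent dynamics supplies the missing degrees of freedom. We prove four results.

1. For a single readout and arbitrary patterns, the best positive margin of a recurrent network is the value of a convex program. The capacity at zero margin is exactly $m^2-m+2$.
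2. For every $2\le n\le m/2$, the threshold for the number of stored labels is of order $m^2$.
3. For a single readout, an explicit curve gives the asymptotic capacity at margins of order $m^{-1/2}$. At larger margins, and for any fixed $n$, the capacity is asymptotic to $4m/((n-1)\bar\kappa^2)$.
4. Relaxation time limits the capacity in the way that bandwidth limits a Gaussian channel.

Our networks are delay lines in a suitable basis. Such structures are familiar from the theory of short-term memory [11, 12]. Here each step of the delay line acts as a separate feed-forward covariance perceptron, and the output covariance adds up their contributions.

## 2. Model

We couple $m$ input neurons by a real matrix $J$ and connect them to $n\ge2$ outputs by $B\in\mathbb R^{n\times m}$. With the propagator of [4], the linear response is

$$
W(\omega)=B\,\big(1+H(\omega)J\big)^{-1}. \tag{2}
$$

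Here $H$ is the Fourier transform of a real, causal, integrable kernel, in continuous or discrete time, and is not constant. The feed-forward model is $J=0$. We admit all stable networks; for these the inverse in (2) is bounded in $\omega$. A nilpotent $J$ is stable for every $H$, because its Neumann series terminates.

The input is stationary. Its cross-spectrum is a symmetric matrix $P$, the pattern, times a fixed scalar spectrum. The output covariance is

$$
Q=\int W(\omega)\,P\,W(\omega)^\dagger\,\mu(d\omega). \tag{3}
$$

The even probability measure $\mu$ combines the input spectrum with the time bin over which the outputs are summed.

**Scenario 1: Means and lag-integrated covariances.** Means are mapped by $W(0)$. Covariances integrated over all lags, as used in [4], correspond to $\mu=\delta_0$ and also depend only on $W(0)$. This is just an $n\times m$ matrix, so recurrence changes neither capacity.

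**Scenario 2: Covariances in finite time bins.** For finite bins, or for the equal-time covariances used in [3], $\mu$ has a density. We assume this from now on. The basic example is the *autoregressive network* $a_t=Ja_{t-1}+x_t$, $y_t=Ba_t$ with white input, for which $H=-e^{-i\omega}$ and $\mu$ is uniform on $[-\pi,\pi]$.

Put $M=m(m-1)/2$ and $N=n(n-1)/2$. As in [4], networks are normalized so that $Q_{ii}=1$ for $P=1$. This only rescales the rows of $B$. For patterns $P^1,\dots,P^p$ and labels $\zeta^r_{ij}=\pm1$, the margin is $\min_{r,\,i<j}\zeta_{ij}^rQ_{ij}^r$. Its supremum over networks is $\kappa^*$, and a labeling is *stored* if $\kappa^*>0$.

For random patterns we take

$$
P^r=1+c\,G^r,\qquad \bar\kappa=\kappa/c, \tag{4}
$$

where the $G^r$ are independent symmetric matrices with zero diagonal and independent standard normal entries above it. Labels are independent fair signs. This is the Gaussian version of the ensemble of [4], whose calculation retains only two cumulants. The amplitude $c>0$ may depend on $m$ in any way. For $c\le1/(3\sqrt m)$ a pattern is positive definite except with exponentially small probability. The *pattern capacity* $\mathcal P(\kappa)$ is the largest $p$ with $\Pr(\kappa^*>\kappa)\ge1/2$.

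We write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and $\operatorname{sym}X=(X+X^\top)/2$. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. Limits of random quantities are in probability as $m\to\infty$. The letter $C$ denotes absolute constants. Results quoted from the literature are stated in Section 6.1.

## 3. Theory of classification by recurrent networks

### 3.1 Filters that a recurrent network can realize

Let $w_i(\omega)\in\mathbb C^m$ be the $i$-th row of $W(\omega)$, written as a column. Define

$$
X_{ij}=\int w_iw_j^\dagger\,d\mu,\qquad\text{so that}\qquad Q_{ij}=\langle X_{ij},P\rangle .
$$

These matrices are real, because $W(-\omega)=\overline{W(\omega)}$. The block matrix $\mathbf X=(X_{ij})$ is positive semidefinite, and the normalization reads $\operatorname{tr}X_{ii}=1$. Hence $\kappa^*$ is at most

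$$
\max\Big\{\min_{r,\,i<j}\zeta^r_{ij}\langle X_{ij},P^r\rangle\;:\;\mathbf X\succeq0,\ \operatorname{tr}X_{ii}=1\Big\}. \tag{5}
$$

For $n=2$ we call $X=\operatorname{sym}X_{12}$ the *filter* of the network. It satisfies $\|X\|_*\le\int\|w_1\|\|w_2\|\,d\mu\le1$. We now show that these constraints can be saturated.

Put $z=-H$. A nonzero polynomial in $z$ is the boundary value of a nonzero bounded analytic function, so it vanishes only on a null set. The powers of $z$ are therefore linearly independent in $L^2(\mu)$. Their inner products are real. Gram–Schmidt orthogonalization gives orthonormal polynomials $\phi_t(z)$ with real coefficients and exact degree $t$. For the autoregressive network, $\phi_t=z^t$.

**Lemma 1.** *Let the vectors $u_{it}\in\mathbb R^m$, for $1\le i\le n$ and $0\le t<L_i$, be linearly independent. There are $B$ and $J$, with $J^{\max L_i}=0$, such that $w_i=\sum_t\phi_t(z)\,u_{it}$ for all $i$.*

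*Proof.* Write $\sum_t\phi_t(z)u_{it}=\sum_tz^t\tilde u_{it}$. This change of vectors is triangular and invertible, so the $\tilde u_{it}$ are linearly independent. Set $\tilde u_{iL_i}=0$ and $J^\top\tilde u_{it}=\tilde u_{i,t+1}$. Let $J^\top$ vanish on the orthogonal complement of their span. Take $\tilde u_{i0}$ as the $i$-th row of $B$. Then $w_i=(1-zJ^\top)^{-1}\tilde u_{i0}=\sum_tz^t\tilde u_{it}$. ∎

For a single readout, apply the lemma to two chains $(u_{+,t})$ and $(u_{-,t})$ with responses $w_+$ and $w_-$. Take the outputs $w_1=w_++w_-$ and $w_2=w_+-w_-$. The cross terms cancel under symmetrization, and

$$
X=\sum_tu_{+,t}u_{+,t}^\top-\sum_tu_{-,t}u_{-,t}^\top . \tag{6}
$$

By the spectral theorem, every symmetric matrix has this form with mutually orthogonal nonzero vectors. In that case $\operatorname{tr}X_{11}=\operatorname{tr}X_{22}=\|X\|_*$. So every symmetric $X$ with $\|X\|_*=1$ is the filter of a normalized network.

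A labeling is therefore stored exactly when some linear functional on symmetric matrices separates it. The patterns (4) lie in the space of matrices with constant diagonal, which has dimension $M+1$, and are almost surely in general position there. By Cover's theorem the storage probability is $2^{1-p}\sum_{k\le M}\binom{p-1}{k}$. This equals $1/2$ at $p=2M+2$ and is smaller for larger $p$.

For general $n$, put $L=\lfloor m/n\rfloor$ and suppose $pN+n\le L(L+1)/2$. Take an optimizer of (5) and fix the values of its $pN$ readouts and $n$ traces. The Barvinok–Pataki theorem gives an optimizer of rank at most $L$, that is, $X_{ij}=\sum_{t<L}u_{it}u_{jt}^\top$. Since $nL\le m$, an arbitrarily small perturbation makes the $u_{it}$ linearly independent. Lemma 1 and renormalization then give margins arbitrarily close to (5). We have proved:

**Theorem 1.** *Let the patterns be arbitrary symmetric matrices.*

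*(a) For $n=2$, every filter has nuclear norm at most one, and every symmetric matrix of nuclear norm one is the filter of a network with nilpotent $J$. Whenever either side is positive,*

$$
\kappa^*=\max_{\|X\|_*\le1}\ \min_r\ \zeta^r\langle X,P^r\rangle. \tag{7}
$$

*For the ensemble (4),*

$$
\Pr(\kappa^*>0)=2^{1-p}\sum_{k=0}^{M}\binom{p-1}{k},\qquad \mathcal P(0)=m^2-m+2. \tag{8}
$$

*(b) For any $n$, if $pN+n\le\binom{\lfloor m/n\rfloor+1}{2}$, then $\kappa^*$ equals (5).*

### 3.2 Many outputs at zero margin

Let $2\le n\le m/2$. We bound the number $pN$ of labels that can be stored.

*Upper bound.* The outputs are continuous in $J$, so a stored labeling is also produced by a $J$ that is diagonalizable over $\mathbb C$. With eigenvalues $\lambda_a$, we have $W=\sum_{a=1}^m(1+\lambda_aH)^{-1}u_av_a^\top$ for some $u_a\in\mathbb C^n$ and $v_a\in\mathbb C^m$. Then

$$
Q^r_{ij}=\operatorname{Re}\sum_{a,b}K_{ab}\,u_{ai}\bar u_{bj}\;v_a^\top P^r\bar v_b ,
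$$

where $K$ is the Hermitian Gram matrix of the functions $(1+\lambda_aH)^{-1}$. Regard $K$ as a free parameter. The outputs are then polynomials of degree five in at most $\nu=4m^2$ real variables. If $pN=x\nu$ with $x\ge10$, Warren's theorem bounds the stored fraction of labelings by $(20e\,x\,2^{-x})^\nu\le0.54^{\,\nu}\le 2^{-m^2}$.

*Lower bound.* Put $L=\lfloor m/(2n)\rfloor$ and suppose $pN\le m^2/16$. Then $p(n-1)\le m^2/(8n)\le L(m-nL)$. Stack the vectors $u_{it}$, $t<L$, into $u_i\in\mathbb R^{Lm}$ and put $\mathbf P^r=1_L\otimes P^r$. For real targets $q$ we want to solve

$$
u_i^\top\mathbf P^ru_j=q^r_{ij}\qquad(i<j,\ r\le p).
$$

Fix reference vectors $u^0_i$ whose $nL$ blocks are distinct coordinate vectors of $\mathbb R^m$, and set $u_1=u_1^0$. Given $u_1,\dots,u_{j-1}$, let $A_j$ have the rows $(\mathbf P^ru_i)^\top$ for $i<j$ and $r\le p$. The equations for $u_j$ read $A_ju_j=q_j$. If $A_j$ has independent rows, they are solved by

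$$
u_j=u_j^0+A_j^\top(A_jA_j^\top)^{-1}(q_j-A_ju_j^0).
$$

This recursion is rational in $q$ and in the off-diagonal entries of the patterns.

We exhibit one point at which it is defined. In each block, consider the components of $\mathbf P^ru_i^0$ on the $m-nL$ unused coordinates. They are distinct, freely adjustable off-diagonal entries of the patterns. As $p(n-1)\le L(m-nL)$, we can choose them so that the vectors $\mathbf P^ru_i^0$ with $i<n$ are linearly independent. For the targets $q^r_{ij}=(u_i^0)^\top\mathbf P^ru_j^0$, the recursion then returns $u_j=u_j^0$ at every step.

Each $\det(A_jA_j^\top)$ is thus a nonzero rational function, and the recursion is defined almost everywhere. By Fubini's theorem, for almost all patterns it succeeds for some $q$ in every open orthant. A small perturbation makes the $u_{it}$ linearly independent without changing any sign. Lemma 1 supplies the network.

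**Theorem 2.** *Let $2\le n\le m/2$. If $pN\le m^2/16$, then for Lebesgue-almost all patterns with unit diagonal, every labeling is stored. If $pN\ge40m^2$, then for any patterns, at most a fraction $2^{-m^2}$ of the labelings is stored.*

### 3.3 Interpolation with short chains

From here on the patterns follow (4). The next lemma is used twice.

**Lemma 2.** *Let $1\le L\le m/2$ and $p\le Lm/8$. With probability at least $1-e^{-m/64}$, for every $\eta\in\mathbb R^p$ there is a symmetric $\Delta$ with zero diagonal and at most $L$ eigenvalues of each sign, such that*

$$
\langle\Delta,G^r\rangle=\eta_r\ \text{ for all }r,\qquad\|\Delta\|_*\le6\|\eta\|/\sqrt m .
$$

*Proof.* Place a matrix $V$ in the first $L$ rows and last $\lceil m/2\rceil$ columns of $\Delta$. Place $V^\top$ symmetrically, and zeros elsewhere. The equations read $2\mathcal G\operatorname{vec}V=\eta$, where $\mathcal G$ is a standard Gaussian $p\times D$ matrix and $D=L\lceil m/2\rceil\ge4p$. Its least singular value is at least $\sqrt D/4$, except with probability $e^{-D/32}$. The solution of least norm therefore satisfies

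$$
\|V\|_F\le2\|\eta\|/\sqrt D. \tag{9}
$$

The nonzero eigenvalues of $\Delta$ are plus and minus the nonzero singular values of $V$. Hence $\|\Delta\|_*\le2\sqrt L\,\|V\|_F\le 6\|\eta\|/\sqrt m$. ∎

### 3.4 Limiting pattern load at positive margin

Let $s$ follow the semicircle law on $[-2,2]$. For $\hat\kappa>0$ define

$$
a_j(\theta)=\mathbb E(|s|-\theta)_+^j,\qquad F(\sigma)=\min_{0\le\theta\le2}\Big(\theta+\sigma\sqrt{a_2(\theta)/2}\Big),
$$

$$
R(\sigma)^2=\mathbb E(\hat\kappa+\sigma\xi)_+^2,\qquad \alpha_c(\hat\kappa)=\sup_{\sigma>0}\frac{F(\sigma)^2}{R(\sigma)^2}. \tag{10}
$$

**A single readout at quadratic load.** Let $n=2$, $\bar\kappa=\hat\kappa/\sqrt m$ and $p=\lfloor\alpha m^2\rfloor$. We show that $\alpha_c$ is the threshold by applying the comparison method of [6] to (7).

For symmetric $X$, let $x=(2X_{kl})_{k<l}$ and $\sigma(X)=\sqrt m\,\|x\|$. Let $A$ have the rows $\zeta^r(G^r_{kl})_{k<l}$. This is a standard Gaussian matrix independent of the labels, and

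$$
\zeta^r\langle X,P^r\rangle/c=(Ax)_r+\zeta^r\operatorname{tr}X/c .
$$

For a standard Gaussian vector $g$ we can write $g^\top x=\langle G,X\rangle$, where $G$ is distributed as $G^1$. Section 6.2 proves the following estimate.

**Lemma 3.** *Uniformly over symmetric $X$ with $\|X\|_*\le1$,*

$$
\langle G,X\rangle/\sqrt m\le F(\sigma(X))+o(1)\,(1+\sigma(X)).
$$

*For each fixed $\sigma>0$ there is such an $X=X(G)$ with zero diagonal, $\sigma(X)\to\sigma$ and $\langle G,X\rangle/\sqrt m\to F(\sigma)$.*

Suppose $\alpha>\alpha_c$. Let $X$ range over the nuclear unit ball, and $y$ over unit vectors with $y\ge0$ and $\sum_ry_r\zeta^r=0$. For such $y$ the trace term drops out. Margin $\kappa$ is therefore impossible if $\min_X\max_y y^\top(\bar\kappa\mathbf 1-Ax)>0$. By Gordon's inequality it suffices to show that

$$
\min_X\Big[\max_y\,y^\top(\bar\kappa\mathbf 1+\|x\|h)-\langle G,X\rangle\Big]\to+\infty, \tag{11}
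$$

where $h\in\mathbb R^p$ is standard Gaussian.

Take $y_r\propto(\hat\kappa+\sigma h_r)_+$ with $\sigma=\sigma(X)$. Within each label class, the law of large numbers holds for the first two moments of these weights. Its relative error is uniform in $\sigma\ge0$, because the direction of $(\hat\kappa,\sigma)$ ranges over a compact quarter circle on which the moments are positive. So multiplying one class by $1+o(1)$ achieves $\sum_r y_r\zeta^r=0$, and the inner maximum is at least $(1-o(1))\sqrt{\alpha m}\,R(\sigma)$. Now $F\le\sqrt{\alpha_c}\,R$ and $R(\sigma)\ge\max\{\hat\kappa,\sigma/\sqrt2\}$. Lemma 3 gives (11).

Suppose $\alpha<\alpha_c$, and choose $\sigma$ with $F(\sigma)>\sqrt\alpha\,R(\sigma)$. Now let $X$ range over the zero-diagonal part of the ball, and $y$ over all unit vectors $y\ge0$. By the minimax theorem on the simplex, $\kappa^*>\kappa$ follows from $\min_y\max_Xy^\top(Ax-\bar\kappa\mathbf 1)>0$. Inserting $X(G)$ from Lemma 3, the auxiliary problem in Gordon's inequality has value at least

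$$
\langle G,X\rangle-\big\|(\bar\kappa\mathbf 1-\|x\|h)_+\big\|=\sqrt m\,\big(F(\sigma)-\sqrt\alpha R(\sigma)+o(1)\big)\to+\infty .
$$

Hence $\Pr(\kappa^*>\kappa)$ tends to one below $\alpha_c$ and to zero above it.

**Several outputs at subquadratic load.** Fix $n$ and let $p\to\infty$ with $p=o(m^2)$. We show that

$$
\kappa^*/c=(2+o(1))\sqrt{\frac{m}{(n-1)p}} . \tag{12}
$$

Index the pairs $i<j$ by $\gamma$. Let $E_\gamma$ be the $n\times n$ matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\bar\zeta_\gamma$ be the average of $\zeta^r_\gamma$ over $r$, and set $\Gamma_{r\gamma}=(\zeta_\gamma^r-\bar\zeta_\gamma)/\sqrt p$. Then $\Gamma^\top\Gamma\to1$. The matrix $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ has orthonormal columns, each within $o(1)$ of the corresponding $\zeta_\gamma/\sqrt p$.

Given the labels, the matrices $G_\gamma=\sum_rO_{r\gamma}G^r$ are independent copies of $G^1$. They are also independent of the residuals $\tilde G^r=G^r-\sum_\gamma O_{r\gamma}G_\gamma$. Put

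$$
Z=\frac1{\sqrt{(n-1)m}}\sum_\gamma E_\gamma\otimes G_\gamma .
$$

Section 6.3 shows that $\|Z\|\to2$ and that, for a fixed polynomial $f$, the blocks of $\mathbf X=f(Z)/m$ satisfy

$$
\operatorname{tr}X_{ij}\to\delta_{ij}\,\mathbb Ef(s),\qquad\frac{\langle X_\gamma,G_{\gamma'}\rangle}{\sqrt m}\to\delta_{\gamma\gamma'}\frac{\mathbb E[sf(s)]}{\sqrt{n-1}} . \tag{13}
$$

For the upper bound, note that $\Gamma_{r\gamma}\zeta^r_\gamma\ge0$ and $\sum_r\Gamma_{r\gamma}=0$. Any $\mathbf X$ that is feasible in (5) with margin $\kappa$ has trace $n$, and so

$$
\bar\kappa\sqrt p\sum_\gamma(1-\bar\zeta_\gamma^2)\le\sum_{r,\gamma}\Gamma_{r\gamma}\langle X_\gamma,G^r\rangle\le\frac n2\sqrt{(n-1)m}\,\big(\|Z\|+o(1)\big).
$$

This is the upper bound in (12).

For the lower bound, take a polynomial $f\ge0$ with $\mathbb Ef(s)=1$ and $\beta=\mathbb E[sf(s)]$ close to $2$. A normalized high even power of $s+2$ will do. Let $\mathbf X=f(Z)/m\succeq0$. Since $\|X_\gamma\|_F^2=O(1/m)$, independence gives $\sum_r\langle X_\gamma,\tilde G^r\rangle^2=O(p/m)=o(m)$. By (13), the vector $(\langle X_\gamma,G^r\rangle)_r$ is therefore within Euclidean distance $o(\sqrt m)$ of

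$$
\beta\sqrt{\frac m{(n-1)p}}\;\zeta_\gamma .
$$

Lemma 2 with $L=\lfloor m/2\rfloor$ gives a correction of nuclear norm $o(1)$ that removes the difference exactly. Subtract $(\operatorname{tr}X_\gamma/m)\,1$ from this correction and call the result $\Delta_\gamma$. The subtraction cancels the contribution of the identity in (4), and still $\|\Delta_\gamma\|_*=o(1)$. For each $\gamma=(i,j)$, add the positive semidefinite matrix

$$
\begin{pmatrix}|\Delta_\gamma|&\Delta_\gamma\\ \Delta_\gamma&|\Delta_\gamma|\end{pmatrix}
$$

to block rows and columns $i,j$ of $\mathbf X$. The diagonal blocks have traces $1+o(1)$, so normalization changes the margin by a factor $1+o(1)$. Theorem 1(b) applies because $p=o(m^2)$. Letting $\beta\to2$ proves (12). Since $\kappa^*$ is nonincreasing in $p$, we obtain:

**Theorem 3.** *(a) For $n=2$ and $\bar\kappa=\hat\kappa/\sqrt m$ with $\hat\kappa>0$ fixed, $\mathcal P(\kappa)/m^2\to\alpha_c(\hat\kappa)$.*

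*(b) For fixed $n$ and $m^{-1/2}\ll\bar\kappa\ll m^{1/2}$,*

$$
\mathcal P(\kappa)=(1+o(1))\,\frac{4m}{(n-1)\,\bar\kappa^2}. \tag{14}
$$

### 3.5 Networks with limited relaxation time

Consider the autoregressive network with $n=2$. For an integer $\tau\ge1$, we say that it has *relaxation time at most $\tau$* if $\|J^t\|\le1/2$ for all $t\ge\tau$. Let $\mathcal P_\tau(\kappa)$ be the capacity of this class, and $\mathcal P^{\rm sym}_\tau(\kappa)$ that of its subclass with $J=J^\top$. For $0<\bar\kappa\le1$ we compare them with

$$
\Lambda(t)=\min\Big\{m,\ t\ln\Big(1+\frac1{t\bar\kappa^2}\Big)\Big\}.
$$

**Low-rank structure of the filter.** If $b_1,b_2$ are the rows of $B$, the filter solves $X=\operatorname{sym}(b_1b_2^\top)+J^\top XJ$. Iteration gives

$$
X=\sum_{a=1}^d\operatorname{sym}(u_av_a^\top)+U^\top XU,\qquad\|U\|\le\tfrac12, \tag{15}
$$

with $d=\tau$ and $U=J^\tau$.

For symmetric $J$ a much smaller $d$ suffices, by the rational approximation argument of [13]. For $|a|<1$ put $J_a=(J-a)(1-aJ)^{-1}$. Expanding the products shows that

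$$
X-J_aXJ_a=(1-a^2)(1-aJ)^{-1}\operatorname{sym}(b_1b_2^\top)(1-aJ)^{-1}.
$$

Apply this identity successively with $a=\tanh j$ for all integers $|j|\le\lceil\frac12\ln4\tau\rceil$. Each eigenvalue of $J$ has modulus at most $2^{-1/\tau}\le1-1/(2\tau)$, so it equals $\tanh y$ with $|y|\le\frac12\ln4\tau$. The corresponding eigenvalue of $U=\prod_aJ_a$ is $\prod_j\tanh(y-j)$. Its modulus is at most $\tanh\frac12<\frac12$. Thus (15) holds with $d\le\ln4\tau+3$.

**Upper bound.** Iterate (15) a total of $\ell\ge0$ times. This writes $X$ as a sum of $d\ell$ terms $\operatorname{sym}(uv^\top)$ and a remainder $Y$ with $\|Y\|_*\le4^{-\ell}$. The set

$$
\mathcal E=\{(\langle Y,G^r\rangle)_{r\le p}:\|Y\|_*\le4^{-\ell}\}
$$

has Gaussian width $4^{-\ell}\,\mathbb E_g\|\sum_rg_rG^r\|$. By Markov's inequality this is at most $C4^{-\ell}\sqrt{pm}$ with probability at least $0.9$. On that event, Sudakov's inequality gives a net for $\mathcal E$ of radius $\bar\kappa\sqrt p/4$ with at most $\exp(Cm\,16^{-\ell}/\bar\kappa^2)$ points.

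Suppose a labeling is stored with margin greater than $\kappa$. Replace the remainder's contribution to $(Q_{12}^r/c)_r$ by its nearest net point. At most $p/16$ coordinates change by $\bar\kappa$ or more, and the other coordinates keep their signs. For a fixed net point, the modified outputs are polynomials of degree at most two in $\nu=2md\ell+1$ variables. These are the vectors $u,v$ and the common bias $\operatorname{tr}X/c$, which we treat as free. A small change of the bias removes any zeros.

Now let $p\ge C\nu+Cm\,16^{-\ell}/\bar\kappa^2$ with $C$ large. The net has at most $2^{p/4}$ points. By Warren's theorem each yields at most $2^{p/4}$ sign vectors. A Hamming ball of radius $p/16$ has at most $2^{0.34p}$ elements. The storage probability is thus at most $0.1+2^{-0.16p}<1/2$. So, for every $\ell\ge0$, the capacity is at most

$$
C\big(1+md\ell+m\,16^{-\ell}\bar\kappa^{-2}\big).
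$$

Choose $\ell=0$ if $d\bar\kappa^2\ge1$, and $\ell=\lceil\log_{16}(1/(d\bar\kappa^2))\rceil$ otherwise. Together with (8), this bounds the capacity by $Cm\Lambda(d)$. In the symmetric case $\Lambda(d)\le4\Lambda(\ln4\tau)$.

**Lower bound.** Put $x=1/(\tau\bar\kappa^2)$. First use Lemma 2 with $\eta=\zeta$ and $L=\min\{\tau,\lfloor m/2\rfloor\}$. By (6), the filter $\Delta/\|\Delta\|_*$ is realized with $J^L=0$. Its rescaled margin is at least $\sqrt{m/p}/6$. Hence

$$
\mathcal P_\tau(\kappa)\ge m\min\{m,\tau,\bar\kappa^{-2}\}/C .
$$

This is of order $m\Lambda(\tau)$ if $x\le2^{32}$ or $\tau>m/100$.

In the remaining case we need chains that outlast $\tau$ and decay geometrically. We place the large part of the filter on the diagonal, where the patterns do not vary. Set

$$
L=\Big\lfloor\min\Big\{\frac m{100},\ \frac{\tau\log_2x}{32}\Big\}\Big\rfloor\ge\tau,\qquad p=\Big\lfloor\frac{Lm}8\Big\rfloor,\qquad\rho=16^{-1/\tau},\qquad\epsilon=\rho^{2L}\ge x^{-1/4}.
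$$

Take the matrix $V$ from the proof of Lemma 2 with $\eta=\zeta$. The law of $\operatorname{vec}V$ is rotation invariant, so its direction is that of a standard Gaussian $L\times\lceil m/2\rceil$ matrix. As $L\le m/100$, its condition number is at most $2$ with probability tending to one. Then (9) gives $\|V\|\le2\|V\|_F/\sqrt L\le2/\sqrt L$.

Let $v_0,\dots,v_{L-1}\in\mathbb R^m$ be the rows of $V/\|V\|$, placed in the last $\lceil m/2\rceil$ coordinates. Let $e_0,\dots,e_L$ be the first $L+1$ coordinate vectors. The zero-diagonal matrix $\Delta'=\sum_{t<L}(e_tv_t^\top+v_te_t^\top)$ satisfies $\zeta^r\langle\Delta',G^r\rangle\ge\sqrt L/2$ for all $r$. Put $b^2=\sum_{t<L}\rho^{2t}$, which lies in $[1,2\tau]$. Define two chains by

$$
u_{+,t}=\rho^tf_t,\qquad f_t=e_t+\epsilon\rho^{-2t}v_t\qquad(0\le t<L),
$$

$$
u_{-,0}=b\,e_L,\qquad u_{-,j}=\rho^{L+j}v_{L-j}\qquad(1\le j\le L).
$$

In (6) the terms $v_tv_t^\top$ cancel, which leaves

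$$
X=\epsilon\Delta'+\sum_{t<L}\rho^{2t}e_te_t^\top-b^2e_Le_L^\top .
$$

The diagonal part has trace zero, so it contributes nothing to $\langle X,P^r\rangle$.

To check the relaxation time, consider the matrix with columns $e_t$, $v_t$ for $t<L$, and $e_L$. Its singular values lie in $[1/2,1]$. Replacing each $e_t$ by $f_t$ multiplies it by a shear whose norm and inverse norm are at most $2$. The resulting system is therefore linearly independent, with condition number at most $8$. In this system the matrix $J^\top$ of Lemma 1 is a weighted shift with weights at most $\rho$. Hence $\|J^t\|\le8\rho^t\le1/2$ for $t\ge\tau$.

Each chain has total squared norm at most $2b^2$, so $\operatorname{tr}X_{ii}\le8b^2\le16\tau$. After normalization the rescaled margin is at least

$$
\frac{\epsilon\sqrt L}{32\tau}\ge\frac{x^{-1/4}}{32\sqrt\tau}>\frac{x^{-1/2}}{\sqrt\tau}=\bar\kappa .
$$

Since $L\ge\Lambda(\tau)/C$, this completes the lower bound.

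**Theorem 4.** *There is an absolute constant $C$ such that, for all $m\ge C$, $\tau\ge1$ and $0<\bar\kappa\le1$, the autoregressive network with a single readout satisfies*

$$
\frac{m\,\Lambda(\tau)}C\le\mathcal P_\tau(\kappa)\le C\,m\,\Lambda(\tau),\qquad\mathcal P^{\rm sym}_\tau(\kappa)\le C\,m\,\Lambda(\ln4\tau).
$$

## 4. Results

### Recurrence raises the pattern capacity from linear to quadratic.

The same network stores $2m$ patterns of means and $m^2-m+2$ patterns of covariances. The advantage of covariance coding is thus a factor of about $m/2$, compared with the factor four predicted by (1). The separation from the feed-forward model does not depend on replica symmetry. For $J=0$ and $n=2$ the outputs are quadratic in $2m$ weights, and Warren's theorem limits the capacity to $16m$.

### Training is a convex problem.

For a single readout, one solves the semidefinite program (7), diagonalizes the optimizer, and reads off $J$ and $B$ from Lemma 1. At zero margin a linear program suffices. The bound $\|X\|_*\le1$ holds for every linear response $W(\omega)$, so further linear layers or hidden neurons cannot improve the result.

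In the autoregressive case the optimum needs no amplification. Order each chain in (6) by decreasing norm. The vectors are orthogonal, and so $\|J\|\le1$.

### At fixed margin, recurrence removes the fluctuation term.

Equation (14) is (1) with $\xi$ deleted, and by Jensen's inequality it is strictly larger. The filter is spread over many time steps, whose fluctuations across patterns average out.

The curve (10) connects this regime to the exact count (8). We have $F(\sigma)\le\min\{2,\sigma/\sqrt2\}$, with $F(\sigma)=\sigma/\sqrt2$ for small $\sigma$ and $F(\sigma)\to2$ for large $\sigma$. It follows that $\alpha_c\to1$ as $\hat\kappa\to0$ and $\hat\kappa^2\alpha_c\to4$ as $\hat\kappa\to\infty$.

### Recurrent synapses store of order one label each.

A feed-forward network stores $O(nm)$ labels, and in Scenario 1 the $m^2$ recurrent synapses add nothing. By Theorem 2 they raise the threshold in Scenario 2 to order $m^2$ labels, even with only two outputs.

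### Relaxation time acts as bandwidth.

The expression $\tau\ln(1+\bar\kappa^{-2}/\tau)$ has the form of Shannon's capacity formula, with bandwidth $\tau$ and signal power $\bar\kappa^{-2}$. At $\bar\kappa=m^{-1/2}$, a capacity of order $m^2$ is reached if and only if $\tau$ is at least of order $m$. A symmetric network would need $\tau$ exponential in $m$. At this margin, quadratic capacity on polynomial time scales therefore requires non-reciprocal connections.

## 5. Discussion

The motivation for covariance coding in [4] was that covariances span a much larger space than means. We have shown that a linear network can use all of this space without any additional neuron, provided that its recurrent connections are trained and its output covariances resolve time. The same mechanism makes the training problem convex.

Several questions remain. The constants in Theorems 2 and 4 are not sharp, and for symmetric networks we prove only an upper bound. The reductions (5) and (7) hold for all patterns, but Theorems 3 and 4 are proved for Gaussian entries and not for the three-valued entries of [4]. The logarithmic gain in the lower bound of Theorem 4 uses the fixed input variances of the ensemble (4).

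We have also placed no constraints on the signs or the sparsity of the connections. For general $H$ and $\mu$, the weights in Lemma 1 may be large. It is open whether a local plasticity rule can find networks of quadratic capacity.

## 6. Appendix

### 6.1 Results used from the literature

**Cover [1].** Take $p$ vectors in a $d$-dimensional space, any $d$ or fewer of which are linearly independent. Exactly $2\sum_{k<d}\binom{p-1}k$ of their labelings are strictly separated by a linear functional.

**Barvinok–Pataki [14].** If $K$ linear equations have a real positive semidefinite solution, they have one whose rank $L$ satisfies $L(L+1)/2\le K$.

**Warren [15].** A list of $S\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables takes at most $(4edS/\nu)^\nu$ sign vectors in $\{\pm1\}^S$.

**Gordon, in the form given in [16].** Let $A,g,h$ have independent standard normal entries. Let $u,v$ range over compact sets and let $\psi$ be continuous. For every $t$,

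$$
\Pr\Big(\min_u\max_v\,[v^\top Au+\psi(u,v)]<t\Big)\le2\Pr\Big(\min_u\max_v\,\big[\|u\|h^\top v+\|v\|g^\top u+\psi(u,v)\big]\le t\Big).
$$

**Gaussian matrices [17].** For $p\le D$, the singular values of a standard Gaussian $p\times D$ matrix lie between $\sqrt D-\sqrt p-t$ and $\sqrt D+\sqrt p+t$. Each bound fails with probability at most $e^{-t^2/2}$. We also use Gaussian concentration, the semicircle law, and $\mathbb E\|G^1\|\le C\sqrt m$.

**Sudakov [18].** A set of Gaussian width $w=\mathbb E\sup_xg^\top x$ has a Euclidean net of radius $\delta$ with at most $\exp(Cw^2/\delta^2)$ points.

**Strong asymptotic freeness [19].** Take a fixed polynomial, with fixed matrix coefficients, in independent normalized GOE matrices. Its normalized trace and its operator norm converge to those of the same polynomial in free semicircular variables.

### 6.2 Proof of Lemma 3

Fix $\theta\in[0,2]$. Obtain $S$ from $G$ by replacing each eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)(|\lambda|-\theta\sqrt m)_+$. Then $\|G-S\|\le\theta\sqrt m$, and the semicircle law gives

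$$
m^{-3/2}\|S\|_*\to a_1,\qquad m^{-2}\|S\|_F^2\to a_2,\qquad m^{-2}\langle G,S\rangle\to a_2+\theta a_1 .
$$

The map $G\mapsto S$ is odd and $1$-Lipschitz in Frobenius norm. Each $S_{kk}$ therefore has mean zero, and Gaussian concentration gives $\max_k|S_{kk}|=O(\sqrt{\ln m})$.

Denote off-diagonal parts by a superscript $\circ$, so that $\sigma(X)=\sqrt{2m}\,\|X^\circ\|_F$. For $\|X\|_*\le1$,

$$
\langle G,X\rangle\le\|G-S^\circ\|+\|S\|_F\|X^\circ\|_F\le\sqrt m\,\Big(\theta+\sigma(X)\sqrt{a_2/2}+o(1)(1+\sigma(X))\Big).
$$

The function $\sqrt{a_2(\theta)}$ is $1$-Lipschitz. Using a finite grid of values of $\theta$, and then letting its mesh tend to zero, proves the first claim.

Now fix $\sigma>0$. For $\theta<2$, the derivative of $\theta+\sigma\sqrt{a_2/2}$ is $1-q$, where $q=\sigma a_1/\sqrt{2a_2}$. Since $a_1^2\le a_2\Pr(|s|>\theta)$, this derivative is positive near $2$. A minimizer therefore has $\theta<2$, $q\le1$ and $\theta q=\theta$. For this $\theta$ take

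$$
X=\frac{\sigma\,S^\circ}{m^{3/2}\sqrt{2a_2}} .
$$

Then $\sigma(X)\to\sigma$ and $\|X\|_*\le q+o(1)$. Moreover, $\langle G,X\rangle/\sqrt m\to\sigma\sqrt{a_2/2}+\theta q=F(\sigma)$. Dividing $X$ by $\max\{1,\|X\|_*\}$ completes the proof. ∎

### 6.3 The block matrix $Z$

Each $G_\gamma$ differs from a GOE matrix by a diagonal matrix of norm $O(\sqrt{\ln m})$, so strong asymptotic freeness applies. Limiting moments are sums over non-crossing pairings.

Since $\sum_\gamma E_\gamma^2=(n-1)1_n$, contracting two adjacent factors of $Z$ gives $1_n$. Each non-crossing pairing of $Z^k$ thus contributes $1_n$. The normalized trace of $Z^k$ over the $m$-dimensional factor therefore tends to $\mathbb E[s^k]\,1_n$. This is the first limit in (13). It also shows that the limiting operator has the semicircle law. Its trace is faithful, so its norm is $2$, and $\|Z\|\to2$.

In $Z^k(1_n\otimes G_{\gamma'}/\sqrt m)$, the last factor pairs with one factor of $Z$ and contributes $E_{\gamma'}/\sqrt{n-1}$. All other pairs contract to $1_n$. The normalized partial trace tends to $\mathbb E[s^{k+1}]\,E_{\gamma'}/\sqrt{n-1}$, which is the second limit in (13).
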